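# Minimax Rates for Differentially Private Estimation under Arbitrary Convex Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of a parameter in an arbitrary compact convex set under $(\epsilon,\delta)$-differential privacy. Without privacy, the minimax rate is determined by the local metric entropy of the set. We show that entropy does not determine the private rate, and we identify a geometric quantity that supplies what is missing. The private rate is the sum of the non-private rate and a *growth radius*, which measures how fast small sets can expand under a prior on the constraint set. The upper and lower bounds differ by a factor of $O(\sqrt{\log n})$ in the privacy term and by a constant in the statistical term. They hold for every compact convex set, in any dimension, once $n\ge\tilde\Omega(\epsilon^{-2})$ and $\delta=O(\epsilon^2/n)$. The result covers the Gaussian sequence model, as well as linear and logistic regression with Gaussian design and bounded parameter. For orthosymmetric sets we evaluate the privacy term through a scalar equation.

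## 1 Introduction

Prior knowledge about a high-dimensional model often takes the form of a convex constraint. Examples include an $\ell_1$-norm or nuclear-norm bound, smoothness, monotonicity, and membership in the convex hull of a dictionary. Given independent records $Z_1,\dots,Z_n\sim P_\theta$ with $\theta$ in a known compact convex set $K$, we ask how accurately $\theta$ can be estimated under differential privacy (DP) (Dwork et al., 2006). The quantity of interest is the minimax error
$$
R(K)=\inf\Big\{r:\ \text{some }(\epsilon,\delta)\text{-DP }\hat\theta\text{ has }\ \mathbb P_\theta\big(\|\hat\theta-\theta\|\le r\big)\ge 3/4\ \text{ for all }\theta\in K\Big\}.
$$

Without privacy, one formula handles every $K$. Building on Le Cam (1973) and Birgé (1983), Neykov (2023) showed that local metric entropy determines the rate in the Gaussian sequence model. For pure privacy ($\delta=0$), covers give general upper bounds (Bun et al., 2019) and packings give general lower bounds (Acharya et al., 2021). However, as Acharya et al. (2021) point out, their packing argument needs $\delta$ to be at most of the order of the inverse packing size, which is typically exponentially small. For polynomially small $\delta$, rates have been obtained for one constraint at a time by fingerprinting and score attacks (Kamath et al., 2019; Cai et al., 2021, 2023).

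This leaves the question of which property of a general convex set governs $R(K)$. We answer it using the following notion. Call a prior on $K$ *$(r,\rho,h)$-expanding* if enlarging any set of diameter at most $r$ by distance $\rho$ multiplies its mass by at least $e^h$. The *growth radius* $g_K(\rho,h)$ is the supremum of the $r$ for which such a prior exists. It depends only on the Euclidean geometry of $K$. Our contributions are as follows, and Table 1 compares them with earlier work.

- Let $t_K(n)$ be the non-private rate and let $\Lambda=\log(1/\delta)$. For every compact convex $K$, we prove
$$
t_K(n)+g_K\Big(\frac{\Lambda}{n\epsilon},\Lambda\Big)\ \lesssim\ R(K)\ \lesssim\ t_K(n)+\sqrt{\log n}\;g_K\Big(\frac{\Lambda}{n\epsilon},\Lambda\Big),
$$
provided that $\epsilon\le1$, $\delta\le\epsilon^2/(100n)$ and $n\epsilon^2\ge500\Lambda^2\log(en)$. Neither the conditions nor the constants involve $K$ or the dimension.
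- For every orthosymmetric $K$, the growth radius can be replaced by the positive solution $u$ of $u^2=\sup_{\theta\in K}\sum_j\min\{\theta_j^2,\,u/(n\epsilon)\}$.
- We give two convex sets whose local entropies have the same order at all small scales, but whose private rates differ by a power of $n$.

**Table 1.** Results on constrained estimation.

| Work | Privacy | Constraint | Governing quantity |
|---|---|---|---|
| Neykov (2023) | none | every bounded convex set | local entropy |
| Bun et al. (2019); Acharya et al. (2021) | pure | general classes | covers and packings |
| Cai et al. (2021, 2023) | approximate | particular sets | dimension, sparsity, smoothness |
| **This paper** | approximate | every compact convex set | local entropy and growth radius |

**Notation.** The set $K$ is a compact convex subset of $\mathbb R^d$ or $\ell^2$ with at least two points, and $\|\cdot\|$ is the Euclidean norm. For $A\subseteq K$, let $A^\rho=\{\theta\in K:\operatorname{dist}(\theta,A)<\rho\}$. Points or sets are $s$-separated if their pairwise distances are at least $s$. Logarithms are natural. Unless stated otherwise, the constants $c,C$ and those in $\lesssim,\asymp$ depend only on the model constant $a$ of Section 4.

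### 1.1 Additional Related Work

The closest works are two recent characterizations of private binary PAC learning at constant $\epsilon$ and accuracy. Yu, Deng and Liu (2027) use the expansion of sets of samples under edits. They relate expansion to separated families by minimax duality, and to output probabilities by level sets. Dharangutte and Sanyal (2027) use the output mass shared by all deletions from a sample. Lemmas A.2 and A.4 below are Euclidean versions of the two steps of Yu et al., and both papers allow the compared input to depend on the output, as Lemma A.5 does.

Their quantities are defined on datasets in the edit metric, whereas ours is defined on the parameter set. Connecting the two spaces is the main difficulty here, because replacing one Gaussian record moves the sample mean by about $\sqrt d/n$.

Our estimator uses propose-test-release (Dwork and Lei, 2009) with a score based on stability over large subsamples. Related scores appear in Thakurta and Smith (2013) and Ghazi et al. (2023). Building a Lipschitz decoder from a net by Kirszbraun's theorem follows Cohen et al. (2022). The use of hyperrectangles inside orthosymmetric sets goes back to Donoho et al. (1990).

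## 2 Preliminaries

**Definition 2.1.** A randomized algorithm $\mathcal M$ is $(\epsilon,\delta)$-DP if $\mathbb P[\mathcal M(Z)\in E]\le e^\epsilon\,\mathbb P[\mathcal M(Z')\in E]+\delta$ for every event $E$ and all datasets $Z,Z'$ that differ in one record.

We use three standard facts (Dwork and Roth, 2014). If scores $Q_j$ have sensitivity one, drawing $j$ with probability proportional to $e^{-\epsilon Q_j/4}$ is $(\epsilon/2,0)$-DP. Adding Laplace noise of scale $2/\epsilon$ to one such score is also $(\epsilon/2,0)$-DP. Privacy parameters add under adaptive composition.

**Definition 2.2.** Let $M_K(t)$ be the largest size of a subset of $K$ with all pairwise distances in $[t,4t]$. The *entropy radius* is $t_K(n)=\sup\{t>0:\log M_K(t)\ge nt^2\}$.

**Definition 2.3.** A Borel probability measure $\mu$ on $K$ is *$(r,\rho,h)$-expanding* if $\mu(A^\rho)\ge e^h\mu(A)$ for every Borel $A\subseteq K$ of diameter at most $r$. The *growth radius* $g_K(\rho,h)$ is the supremum of the $r>0$ for which such a measure exists, and is zero if there is none.

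For $\lambda\ge1$, shrinking by the factor $\lambda$ toward a point of $K$ maps $K$ into itself. Applying this map to packings and to priors shows that $M_K$ is nonincreasing and that
$$
g_K(\lambda\rho,h)\le\lambda\,g_K(\rho,h).\tag{2.1}
$$
Since $M_K(t)\ge2$ for $t\le\operatorname{diam}K$, we also have
$$
\min\{\operatorname{diam}K,\ n^{-1/2}\}\le2t_K(n).\tag{2.2}
$$

The next lemma collects classical results. See Kirszbraun (1934) for (i), and Ledoux and Talagrand (1991) for the rest.

**Lemma 2.4.** Let $\gamma$ be a finite-dimensional standard Gaussian vector, and let $\Phi$ be the standard normal distribution function.

(i) An $L$-Lipschitz map from a subset of a Hilbert space to a Hilbert space extends to an $L$-Lipschitz map on the whole space.

(ii) If $f$ is real-valued and $L$-Lipschitz, then $\mathbb P(|f(\gamma)-\mathbb Ef(\gamma)|\ge x)\le2e^{-x^2/(2L^2)}$.

(iii) If $\mathbb P(\gamma\in E)=\Phi(-x)$ and $y>0$, then $\mathbb P(\operatorname{dist}(\gamma,E)<y)\ge\Phi(y-x)$.

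(iv) A finite $t$-separated set $V$ satisfies $t\sqrt{\log|V|}\le C\,\mathbb E\max_{v\in V}\langle\gamma,v\rangle$.

## 3 The Proposed Algorithm

Algorithm 1 computes a non-private pilot estimate on every large subsample and rounds it to a cluster drawn independently of the data. A *family* is a finite collection of nonempty $s$-separated subsets of $K$, called clusters. Each cluster has a fixed representative point.

> **Algorithm 1. Private Rounding of a Lipschitz Pilot**
>
> **Input:** records $Z_1,\dots,Z_n$; a statistic $w$; a pilot map $T$ with values in $K$; a separation $s$; a distribution $\mathcal D$ over families; a default $\theta_0\in K$; $\epsilon,\delta$.
>
> 1. Set $k=\lceil200\Lambda/\epsilon\rceil$, $m=n-k$ and $N=\lceil3/\delta\rceil$. Draw $\mathcal A_1,\dots,\mathcal A_N$ independently from $\mathcal D$.
> 2. For every $m$-subset $S\subseteq[n]$, set $W_S=m^{-1}\sum_{i\in S}w(Z_i)$ and $\hat\theta_S=T(W_S)$.
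> 3. Say that $Y\subseteq[n]$ *supports* a cluster $A$ if $|Y|\ge m$ and $\operatorname{dist}(\hat\theta_S,A)<s/2$ for every $m$-subset $S\subseteq Y$. For each $j$, take a largest $Y$ that supports some $A_j\in\mathcal A_j$, breaking ties in a fixed order, and set $Q_j=n-|Y|$. If there is none, set $Q_j=k$ and $A_j=\{\theta_0\}$.
> 4. Draw $J\in[N]$ with probability proportional to $e^{-\epsilon Q_J/4}$.
>
> **Output:** the representative of $A_J$ if $Q_J+\operatorname{Lap}(2/\epsilon)\le k/4$, and $\theta_0$ otherwise.

The analysis has three parts. First, the non-private rate is attained by a pilot $T$ with a bounded Lipschitz constant. Second, when no expanding prior exists, there are random families of small clusters that cover each point of a fine net with probability at least $\delta$. Third, all subsamples are rounded to the same cluster.

The third part does not require the vectors $\hat\theta_S$ to be within $s$ of each other. Cluster membership can be detected by a real-valued Lipschitz function of $W_S$, and the fluctuations of such a function do not depend on the dimension.

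## 4 Main Results

We impose two conditions on the model $\{P_\theta:\theta\in K\}$, with a common constant $a\ge1$. The upper bound uses only the first, and the lower bound uses only the second. Both are verified in Section 4.2.

**Condition 4.1.** There are a statistic $w$ and a map $\varphi$ from $K$ to its ambient space such that
$$a^{-1}\|\theta-\theta'\|\le\|\varphi(\theta)-\varphi(\theta')\|\le a\|\theta-\theta'\|,$$
and, under $P_\theta$, $w(Z)$ has the law of $\varphi(\theta)+G+\xi v_\theta$. Here $G$ has independent standard normal coordinates, $v_\theta$ is a fixed unit vector, and the real variable $\xi$ satisfies $\mathbb Ee^{x\xi}\le e^{a^2x^2/2}$ for all $x$. The variables $G$ and $\xi$ may be dependent.

**Condition 4.2.** The measures $P_\theta$ are mutually absolutely continuous. Under $P_\theta$, the mean and the variance of $\log(dP_\theta/dP_{\theta'})$ are both at most $a^2\|\theta-\theta'\|^2$.

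### 4.1 Results for Generic Models

Throughout, $0<\epsilon\le1$, $\Lambda=\log(1/\delta)\ge1$ and $\rho=\Lambda/(n\epsilon)$. We begin with privacy.

**Theorem 4.3.** If $n\ge402\Lambda/\epsilon$, Algorithm 1 is $(\epsilon,\delta)$-DP for every data-independent choice of $w,T,s,\mathcal D$ and $\theta_0$.

Next we give the utility guarantee and the lower bound.

**Theorem 4.4.** Suppose that Condition 4.1 holds and $n\ge402\Lambda/\epsilon$. The inputs of Algorithm 1 can be chosen so that, for every $\theta\in K$, its output satisfies with probability at least $3/4$
$$
\|\hat\theta-\theta\|\le C\Big(t_K(n)+n^{-1/2}+\sqrt{\log(e/\rho)}\,\big(g_K(\rho,\Lambda)+\rho\big)\Big).
$$

**Theorem 4.5.** Suppose that Condition 4.2 holds, $\delta\le\epsilon^2/(100n)$ and $n\epsilon^2\ge\Lambda$. Then
$$R(K)\ge\frac{1}{96a}\max\{t_K(n),\,g_K(\rho,\Lambda)\}.$$

Together these give our main result.

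**Theorem 4.6.** Suppose that Conditions 4.1 and 4.2 hold, $\delta\le\epsilon^2/(100n)$ and $n\epsilon^2\ge500\Lambda^2\log(en)$. Then
$$
c\big(t_K(n)+g_K(\rho,\Lambda)\big)\le R(K)\le C\big(t_K(n)+\sqrt{\log(en)}\;g_K(\rho,\Lambda)\big).
$$

**Remark 4.7.** For constant $\epsilon$ and $\delta=n^{-2}$, the assumptions on $n,\epsilon,\delta$ hold beyond a threshold that does not depend on $K$. For polynomially small $\delta$, they allow $\epsilon$ down to $n^{-1/2}$ times a polylogarithmic factor. The factor between the two bounds does not grow with $\log(1/\delta)$.

### 4.2 Results for Specific Models

#### 4.2.1 Sequence model, linear regression and logistic regression

Let $x$ have independent standard normal coordinates, and consider the following models.

- *Gaussian sequence model:* $Z=\theta+x$, with $K$ arbitrary.
- *Linear regression:* $Z=(x,y)$ with $y\mid x\sim N(\langle x,\theta\rangle,1)$, and $K$ in the unit ball.
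- *Logistic regression:* $Z=(x,y)$ with $y\in\{\pm1\}$ and $\mathbb P(y\mid x)=(1+e^{-y\langle x,\theta\rangle})^{-1}$, and $K$ in the unit ball.

**Corollary 4.8.** In each of these models, Conditions 4.1 and 4.2 hold with an absolute constant $a$. Hence Theorem 4.6 holds with absolute constants.

#### 4.2.2 Orthosymmetric constraints

Call $K$ *orthosymmetric* if $\theta\in K$ and $|\theta'_j|\le|\theta_j|$ for all $j$ imply $\theta'\in K$. For $\tau>0$, let $u_K(\tau)$ be the positive solution of
$$
u^2=\sup_{\theta\in K}\sum_j\min\{\theta_j^2,\ u\tau\}.\tag{4.1}
$$
The solution exists and is unique, because the right side divided by $u^2$ decreases continuously and strictly from $\infty$ to $0$.

**Corollary 4.9.** Under the assumptions of Theorem 4.6, suppose that $K$ is orthosymmetric and $n\epsilon^2\ge\Lambda^8\log(en)$. With $u=u_K(1/(n\epsilon))$,
$$
c\big(t_K(n)+u\big)\le R(K)\le C\big(t_K(n)+\sqrt{\log(en)}\;u\big).
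$$

**Remark 4.10.** For the unit $\ell_q$ ball in $\mathbb R^d$ with $1\le q\le2$, the right side of (4.1) has order $\min\{du\tau,(u\tau)^{1-q/2}\}$. Therefore
$$u\asymp\min\big\{d/(n\epsilon),\ (n\epsilon)^{-(2-q)/(2+q)}\big\}.$$
For the ellipsoid $\sum_jj^{2\alpha}\theta_j^2\le1$, the right side has order $(u\tau)^{2\alpha/(2\alpha+1)}$, with constants depending on $\alpha$. This gives $u\asymp(n\epsilon)^{-\alpha/(\alpha+1)}$, in agreement with the Sobolev rate of Cai et al. (2023).

Our last result shows that the order of the local entropy does not determine the private rate.

**Corollary 4.11.** Let
$$K_1=\Big\{\theta:\sum_{j\ge1}\sqrt j\,\theta_j^2\le1\Big\},\qquad K_2=\Big\{\theta:\sum_{j\ge1}|\theta_j|\log^{1/4}(j+2)\le1\Big\}.$$
Both sets satisfy $\log M_{K_i}(t)\asymp t^{-4}$ for small $t$. In each of the three models, with $\epsilon=n^{-2/5}$, $\delta=n^{-2}$ and $n$ large,
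$$R(K_1)\gtrsim n^{-3/25},\qquad R(K_2)\asymp n^{-1/6}.$$

## 5 Conclusions and Future Work

We determined the minimax rate of approximately private estimation over every compact convex set, up to a factor of $\sqrt{\log n}$ in the privacy term. Three questions remain. We do not know the exact order within that factor. When $\epsilon\ll n^{-1/2}$, Theorem 4.4 still applies, but we have not proved a matching lower bound. Finally, Algorithm 1 is not computationally efficient, and it is open which constraint sets admit efficient estimators with the same rate.

## A Proofs of the Main Results

### A.1 Proof of Theorem 4.3

Fix the families. Let $Z,Z'$ differ in record $i$, and use primes for quantities computed from $Z'$.

If $Q_j<k$, the optimal set $Y$ has more than $m$ elements, and $Y\setminus\{i\}$ supports $A_j$ under $Z'$. Hence $Q_j'\le Q_j+1$. This inequality is trivial if $Q_j=k$. By symmetry the scores have sensitivity one, so Step 4 is $(\epsilon/2,0)$-DP.

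It remains to show that the output step is $(\epsilon/2,\delta)$-DP for each fixed $j$.

Suppose first that $\max\{Q_j,Q_j'\}\le(k-1)/2$. The optimal sets satisfy
$$|(Y\cap Y')\setminus\{i\}|\ge n-Q_j-Q_j'-1\ge m.$$
For an $m$-subset $S$ of this set, $\hat\theta_S=\hat\theta'_S$ is at distance less than $s/2$ from both $A_j$ and $A_j'$. Separation gives $A_j=A_j'$. The output is therefore the same function of the noisy score on both datasets, and the Laplace guarantee applies.

Otherwise, both scores exceed $(k-3)/2$. On either dataset the test passes with probability at most $\frac12\exp(-\frac\epsilon2(\frac k4-\frac32))\le\delta$. The two output laws are then within total variation distance $\delta$. Composition finishes the proof. ∎

### A.2 Proof of Theorem 4.4

The assumption on $n$ gives $m\ge n/2$. We need three lemmas, which are proved in Appendix C.

**Lemma A.1.** After truncating $w$ to finitely many coordinates, there is a $4a$-Lipschitz map $T$ with values in $K$ such that, for every $\theta\in K$ and every fixed $m$-subset $S$,
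$$\mathbb P_\theta\big(\|T(W_S)-\theta\|\le C(t_K(n)+n^{-1/2})\big)\ge0.99.$$

**Lemma A.2.** Let $\mathcal N\subset K$ be finite, and let $r>g_K(s,\Lambda)$. There is a distribution over families of $s$-separated subsets of $\mathcal N$, each of diameter at most $r$, under which every point of $\mathcal N$ belongs to a cluster with probability at least $\delta$.

**Lemma A.3.** For every real-valued $4a$-Lipschitz function $f$ of the truncated statistic, and all $m$-subsets $S,S'$,
$$\mathbb P_\theta\big(|f(W_S)-f(W_{S'})|\ge s/4\big)\le\beta:=6\exp\Big(-\frac{s^2n^2}{2^{15}a^4k}\Big).$$

*Proof of Theorem 4.4.* Set
$$s=2^9a^2\,\frac kn\sqrt{\log(en/k)},\qquad r=g_K(s,\Lambda)+s,$$
so that $\beta=6(en/k)^{-8k}$. Take $T$ from Lemma A.1. Take $\mathcal D$ from Lemma A.2, applied to a finite $s/4$-net $\mathcal N$ of $K$. Let $S_0=[m]$.

*Stability of the rounding.* Fix a family $\mathcal A$ and an $m$-subset $S$. Let $\mathcal B$ be the event that some $A\in\mathcal A$ satisfies
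$$\operatorname{dist}(\hat\theta_{S_0},A)\le s/4\quad\text{and}\quad\operatorname{dist}(\hat\theta_S,A)\ge s/2.$$
For signs $\sigma_A\in\{\pm1\}$, define
$$F_\sigma(y)=\sum_{A\in\mathcal A}\sigma_A\big(s/2-\operatorname{dist}(y,A)\big)_+ .$$
At most one term is nonzero at any point. If distinct clusters $A$ and $A'$ contribute at $y$ and $y'$, then
$$|F_\sigma(y)-F_\sigma(y')|\le s-\operatorname{dist}(y,A)-\operatorname{dist}(y',A')\le\|y-y'\|.$$
In all other cases at most one cluster is involved. Thus $F_\sigma$ is 1-Lipschitz.

On $\mathcal B$, the value $F_\sigma(\hat\theta_{S_0})$ is $\sigma_A$ times a number that is at least $s/4$, while $F_\sigma(\hat\theta_S)$ does not depend on $\sigma_A$. The two values therefore differ by at least $s/4$ for at least half of the sign vectors. Averaging Lemma A.3 for $f=F_\sigma\circ T$ over $\sigma$ gives $\mathbb P(\mathcal B)\le2\beta$.

We also apply Lemma A.3 to $f=\|T(\cdot)-\theta\|$. The families are independent of the data, and $(2N+1)\binom nk\beta\le e^{-6k}$. By a union bound and Lemma A.1, the following both hold with probability at least $0.98$:

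1. The event $\mathcal B$ occurs for no pair $(\mathcal A_j,S)$.
2. Every $m$-subset $S$ satisfies $\|\hat\theta_S-\theta\|\le C(t_K(n)+n^{-1/2})+s/4$.

*Selection.* Given the data, choose $y\in\mathcal N$ within $s/4$ of $\hat\theta_{S_0}$. Some $\mathcal A_j$ covers $y$, except with probability $(1-\delta)^N\le e^{-3}$. By the first property, $[n]$ supports the cluster that contains $y$, so $Q_j=0$.

In that case Step 4 returns $Q_J>k/8$ with probability at most $Ne^{-\epsilon k/32}\le0.03$. If $Q_J\le k/8$, the final test fails with probability at most $\frac12e^{-\epsilon k/16}\le0.01$.

Thus, with probability at least $3/4$, the output belongs to a cluster within $s/2$ of some $\hat\theta_S$, and the second property holds. Its error is at most $C(t_K(n)+n^{-1/2})+s+r$. Finally, $\rho\le s\le C\rho\sqrt{\log(e/\rho)}$, and (2.1) gives $g_K(s,\Lambda)\le(s/\rho)\,g_K(\rho,\Lambda)$. ∎

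### A.3 Proof of Theorem 4.5

We use two more lemmas from Appendix C. The first bounds the growth radius in terms of a randomized rounding of $K$.

**Lemma A.4.** Let $(p_o)$ be countably many nonnegative Borel functions on $K$ that sum to one. Let $E_o\subseteq K$ be Borel sets of diameter at most $r$. Suppose that

(i) $\sum_op_o(\theta)\mathbf 1\{\theta\in E_o\}\ge1/2$ for all $\theta\in K$;

(ii) $p_o(\theta')\ge e^{-\kappa}p_o(\theta)$ whenever $\theta\in E_o$, $\theta'\in K$ and $\|\theta'-\theta\|<\rho_0$.

Then $g_K(\rho_0,h)\le r$ for every $h>\kappa+\log2$.

The second shows that a private estimator supplies such a rounding.

**Lemma A.5.** Assume Condition 4.2. Let $\mathcal M$ be $(\epsilon,\delta)$-DP with finitely many outputs, and let $p_o(\theta)=\mathbb P_\theta(\mathcal M=o)$. For each $\theta$ there is a set of outputs $O_\theta$ with $\sum_{o\notin O_\theta}p_o(\theta)\le8n\delta/\epsilon^2$ such that, for all $o\in O_\theta$ and all $\theta'\in K$,
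$$p_o(\theta')\ge p_o(\theta)\exp\big(-a^2n\|\theta-\theta'\|^2-6an\epsilon\|\theta-\theta'\|-1\big).$$

The set $O_\theta$ does not depend on $\theta'$, so no union bound over $K$ is needed.

*Proof of Theorem 4.5.* Suppose that a private estimator has error at most $r>0$ with probability at least $3/4$ at every $\theta$. Project its output onto $K$ and round it to a finite $r$-net. The result is private and has error at most $2r$ with probability at least $3/4$. Its output probabilities $p_o$ are continuous, by Condition 4.2 and Pinsker's inequality.

Set $\rho_0=\rho/(24a)$ and $\kappa=0.26\Lambda+1$. Since $n\epsilon^2\ge\Lambda$,
$$a^2n\rho_0^2+6an\epsilon\rho_0+1\le\Lambda/576+\Lambda/4+1\le\kappa.$$
Let $E_o$ consist of the $\theta\in K$ within $2r$ of $o$ at which the inequality in (ii) holds for all $\theta'\in K$ with $\|\theta'-\theta\|<\rho_0$. This set is closed and has diameter at most $4r$.

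By Lemma A.5, the sum in (i) is at least $3/4-0.08$. Moreover, $\Lambda\ge\log100$ implies $\Lambda>\kappa+\log2$. Lemma A.4 and (2.1) now give
$$g_K(\rho,\Lambda)\le24a\,g_K(\rho_0,\Lambda)\le96ar.$$

The other term follows from the classical argument. Take $t>0$ with $\log M\ge nt^2$, where $M=M_K(t)\ge2$, and shrink the corresponding packing by the factor $16a$. Its points are $t/(16a)$-separated, and their $n$-sample laws have pairwise Kullback–Leibler divergence at most $(\log M)/16$.

If $M\ge3$, Fano's inequality bounds the probability of identifying a uniformly chosen point by $1/16+\log2/\log3<3/4$. If $M=2$, Pinsker's inequality bounds it by $\frac12(1+\sqrt{(\log2)/32})<3/4$. Hence $r\ge t/(32a)$, and we take the supremum over $t$. ∎

### A.4 Proof of Theorem 4.6

The lower bound is Theorem 4.5. For the upper bound, the assumptions give $n\ge402\Lambda/\epsilon$, $\log(e/\rho)\le\log(en)$ and $\rho\sqrt{\log(en)}\le n^{-1/2}$. Theorems 4.3 and 4.4 then give the claim with an extra term $Cn^{-1/2}$. Since $R(K)\le\operatorname{diam}K$, this term is absorbed by (2.2). ∎

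## B Proofs of Specific Examples

### B.1 Proof of Corollary 4.8

Write $\Delta=\theta-\theta'$ and $\ell=\log(dP_\theta/dP_{\theta'})$. We first check Condition 4.2.

- In the sequence model, $\ell$ has mean $\|\Delta\|^2/2$ and variance $\|\Delta\|^2$.
- In linear regression, $\ell=\zeta\langle x,\Delta\rangle+\langle x,\Delta\rangle^2/2$, where $\zeta$ is the noise. The mean is $\|\Delta\|^2/2$, and the variance is $\|\Delta\|^2+\|\Delta\|^4/2\le3\|\Delta\|^2$.
- The logistic loss is 1-Lipschitz, and its second derivative is at most $1/4$. Hence $\mathbb E\ell^2\le\|\Delta\|^2$ and $\mathbb E\ell\le\|\Delta\|^2/8$.

Condition 4.1 holds in the sequence model with $w(Z)=Z$. For the two regressions, take $w(Z)=\sigma x$ with $\sigma=\operatorname{sign}(y)$. Write $\theta=bv$ with $b=\|\theta\|$ and $\|v\|=1$, and let $z=\langle x,v\rangle$.

The vector $x-zv$ is symmetric and independent of $(z,\sigma)$. Thus, for an independent standard normal $\gamma$, the vector $G=\sigma(x-zv)+\gamma v$ is standard Gaussian, and
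$$w(Z)=\eta(b)v+G+\big(\sigma z-\eta(b)-\gamma\big)v,\qquad\eta(b)=\mathbb E[\sigma z].$$
The last coefficient is centered. It is sub-Gaussian with an absolute constant because $|\sigma z|=|z|$.

In linear regression $\eta(b)=\sqrt{2/\pi}\,b/\sqrt{1+b^2}$, and in logistic regression $\eta(b)=\mathbb E[z\tanh(bz/2)]$. In both cases $\eta(0)=0$ and $c\le\eta'\le1$ on $[0,1]$. The derivative of $\varphi(\theta)=\eta(b)v$ is symmetric, with eigenvalues $\eta'(b)$ and $\eta(b)/b$ in $[c,1]$. Integrating along segments shows that $\varphi$ is 1-Lipschitz and that $\langle\varphi(\theta)-\varphi(\theta'),\Delta\rangle\ge c\|\Delta\|^2$. ∎

### B.2 Proof of Corollary 4.9

Let $\tau>0$, $h\ge1$ and $u=u_K(\tau)$. We prove that
$$
g_K(h\tau,h)\ge u/40\ \text{ if }u\ge Ch\tau,\qquad\text{and always}\qquad g_K(h\tau,h)\le C\max\{u,h^4\tau\}.\tag{B.1}
$$

*Lower bound.* Put $\lambda=\sqrt{u\tau}$ and $D=u/\tau\ge Ch$. By (4.1), $K$ contains a finite-dimensional box $\prod_j[-b_j,b_j]$ with $b_j\le\lambda$ and $\sum_jb_j^2\ge u^2/2$. Let $\Psi(\gamma)_j$ be $b_j$ times the projection of $\gamma_j$ onto $[-1,1]$. The map $\Psi$ is $\lambda$-Lipschitz. Let $\mu$ be the law of $\Psi(\gamma)$ for standard Gaussian $\gamma$.

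For an independent copy $\gamma'$, the quantity $\|\Psi(\gamma)-\Psi(\gamma')\|^2/\lambda^2$ is a sum of independent variables in $[0,4]$. Its mean is at least $D/2$, since $\mathbb E\min\{\gamma_1^2,1\}>1/2$. By the Chernoff bound, it is at most $D/4$ with probability at most $e^{-D/64}$. Hence every $A$ of diameter at most $u/2$ has $\mu(A)\le e^{-D/128}$.

If $\mu(A)>0$, write $\mu(A)=\Phi(-x)$. For $C$ large enough, $x\ge\sqrt D/10$ and $y:=20h/\sqrt D\le\sqrt D/20$. Lemma 2.4(iii) and the inequality $(\log\Phi)'(-z)\ge z$ give
$$\mu(A^{\lambda y})\ge\Phi(y-x)\ge e^{y\sqrt D/20}\mu(A)=e^h\mu(A).$$
Since $\lambda y=20h\tau$, we have $g_K(20h\tau,h)\ge u/2$. Now apply (2.1).

*Upper bound.* Put $\bar u=\max\{u,h^4\tau\}$, $\lambda=\sqrt{\bar u\tau}$ and $D=\bar u/\tau\ge h^4$. By the monotonicity noted after (4.1), every $\theta\in K$ satisfies $\sum_j\min\{\theta_j^2/\lambda^2,1\}\le D$.

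For $0\le y<1$, let
$$\alpha(y)=\frac y{1-y},\qquad\chi(y)=\frac1{1+\alpha(y)^6},$$
and let $\chi(y)=0$ for $y\ge1$. Then $\chi(y)+\chi(1-y)=1$ on $[0,1]$. Round each $\theta_j/\lambda$ independently to an adjacent integer $o_j$, with probability $\chi(y_j)$, where $y_j=|\theta_j/\lambda-o_j|$. By the Borel–Cantelli lemma, $o$ is finitely supported almost surely. Its law is $p_o(\theta)=\prod_j\chi(y_j)$.

Write $\alpha_j=\alpha(y_j)$, and let $\beta_j\le\min\{1,2|\theta_j|/\lambda\}$ be its value when $o_j$ is the nearest integer. The only other possible value is $1/\beta_j$, which has probability at most $\beta_j^6$. Therefore
$$\sum_j\mathbb E(\alpha_j^2+\alpha_j^4)\le4\sum_j\beta_j^2\le16D.$$
Let $E_o$ be the set of $\theta\in K$ with all $y_j<1$ and $\sum_j(\alpha_j^2+\alpha_j^4)\le160D$. Markov's inequality gives condition (i) of Lemma A.4. Since $y_j\le\alpha_j$, the set $E_o$ lies within $13\bar u$ of $\lambda o$.

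To check (ii), let $\theta\in E_o$ and $\|\theta'-\theta\|<10^{-4}h\tau$. Put $\Delta_j=|\theta'_j-\theta_j|/\lambda$, so that
$$\|\Delta\|\le10^{-4}h/\sqrt D\le10^{-4}D^{-1/4}.$$
As $\alpha_j\le4D^{1/4}$, we have $\Delta_j\le1/(2+2\alpha_j)=(1-y_j)/2$. Consequently $\alpha(y)\le3\alpha_j+2\Delta_j$ on $[y_j,y_j+\Delta_j]$. The function $\chi$ is nonincreasing, and
$$(-\log\chi)'=\frac{6\alpha^5(1+\alpha)^2}{1+\alpha^6}\le24\alpha.$$
By the Cauchy–Schwarz inequality,
$$\log\frac{p_o(\theta)}{p_o(\theta')}\le24\sum_j\Delta_j(3\alpha_j+2\Delta_j)\le936\sqrt D\,\|\Delta\|+48\|\Delta\|^2\le0.1h.$$
Since $0.9h>\log2$, Lemma A.4 gives $g_K(10^{-4}h\tau,h)\le26\bar u$. With (2.1), this proves (B.1).

*Conclusion.* Apply (B.1) in Theorem 4.6 with $\tau=1/(n\epsilon)$ and $h=\Lambda$. In the upper bound, the extra term satisfies $\sqrt{\log(en)}\,\Lambda^4\tau\le n^{-1/2}$, and it is absorbed as in Section A.4. In the lower bound, if $u<Ch\tau$, then $u\le C\min\{n^{-1/2},\operatorname{diam}K\}\lesssim t_K(n)$. ∎

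### B.3 Proof of Corollary 4.11

The set $K_1$ contains a ball of radius $2t$ in dimension $\lfloor(2t)^{-4}\rfloor$. The set $K_2$ contains $te_j$ whenever $\log(j+2)\le t^{-4}$, where $e_j$ is the $j$-th basis vector. Hence $\log M_{K_i}(t)\gtrsim t^{-4}$ for small $t$.

For the converse, keep only the first $d'$ coordinates, with $d'=\lceil(4/t)^4\rceil$ for $K_1$ and $d'=\lceil\exp((4/t)^4)\rceil$ for $K_2$. Each point moves by at most $t/4$, so a $t$-separated set stays $t/2$-separated. The Gaussian widths of the truncated sets are at most
$$\Big(\sum_{j\le d'}j^{-1/2}\Big)^{1/2}\lesssim\frac1t\qquad\text{and}\qquad\log^{1/4}(d'+2)\ \mathbb E\sup_j\frac{|\gamma_j|}{\sqrt{\log(j+2)}}\lesssim\frac1t,$$
respectively. Lemma 2.4(iv) gives $\log M_{K_i}(t)\lesssim t^{-4}$. Thus $t_{K_i}(n)\asymp n^{-1/6}$.

Here $\tau=1/(n\epsilon)=n^{-3/5}$. For $K_1$, setting the first $\lfloor\lambda^{-4/3}\rfloor$ coordinates equal to $\lambda=\sqrt{u\tau}$ in (4.1) gives $u^2\gtrsim(u\tau)^{1/3}$. Hence $u\gtrsim\tau^{1/5}=n^{-3/25}$. The set $K_2$ lies in the unit $\ell_1$ ball, so $u^2\le\sqrt{u\tau}$ and $u\le n^{-1/5}$. Corollary 4.9 applies for large $n$ and gives both claims. ∎

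## C Proofs of Additional Lemmas

### C.1 Proof of Lemma A.1

Let $t_1=t_K(n)+n^{-1/2}$ and $t=48at_1$. Then $\log M_K(t)\le nt_1^2$ and $nt_1^2\ge1$. Let $V$ be a maximal $t$-separated subset of $K$. Since $V$ is finite, we can keep finitely many coordinates so that the truncation $\psi$ of $\varphi$ satisfies $\|\psi(v)-\psi(v')\|\ge\|v-v'\|/(2a)$ on $V$. Truncate $w$ in the same way.

*Construction.* For $v\in V$, define
$$\mathcal C_v=\big\{x:\ \langle x-\psi(v),\psi(v')-\psi(v)\rangle\le\tfrac14\|\psi(v')-\psi(v)\|^2\ \text{ for all }v'\in V\big\}.$$
If $x\in\mathcal C_v$ and $x'\in\mathcal C_{v'}$, then
$$\langle x'-x,\psi(v')-\psi(v)\rangle\ge\tfrac12\|\psi(v')-\psi(v)\|^2,$$
so $\|v-v'\|\le4a\|x-x'\|$. The map that equals $v$ on $\mathcal C_v$ is therefore well defined and $4a$-Lipschitz. Extend it by Lemma 2.4(i) and compose with the projection onto $K$ to obtain $T$.

*Counting.* An open ball of radius $2^jt$, with $j\ge1$, contains at most $M_K(t)^j$ points of $V$. For $j=1$ this follows from the definition. For the induction step, take a maximal $2^jt$-separated subset of the points of $V$ in a ball of radius $2^{j+1}t$. It has at most $M_K(2^jt)\le M_K(t)$ elements, and the open balls of radius $2^jt$ around them cover those points.

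*Accuracy.* Choose $v\in V$ within $t$ of $\theta$. By Condition 4.1 we may write $W_S=\psi(\theta)+\bar G+\bar\xi\bar v$, where $\bar G\sim N(0,I/m)$ and $\bar v$ is the truncation of $v_\theta$. The Gaussian tail bound gives
$$
\mathbb P\big(\psi(v)+\bar G\notin\mathcal C_v\big)\le\sum_{v'\ne v}e^{-n\|v'-v\|^2/(256a^2)}\le\sum_{j\ge1}e^{nt_1^2(j-9\cdot4^{j-1})}<0.001.
$$
Also $|\bar\xi|\le4a/\sqrt m$, except with probability $2e^{-8}$. Outside these two exceptional events, $T(\psi(v)+\bar G)=v$, and
$$\|T(W_S)-\theta\|\le4a\big(at+4a/\sqrt m\big)+t\le Ct_1.\qquad∎$$

### C.2 Proof of Lemma A.2

Fix a probability measure $\mu$ on $\mathcal N$, and start with $U$ equal to its support. As long as $U$ is nonempty, $\mu(\cdot\mid U)$ is not $(r,s,\Lambda)$-expanding. So there is a nonempty $A\subseteq U$ of diameter at most $r$ with $\mu(A^s\cap U)<e^\Lambda\mu(A)$. Keep $A$ as a cluster and remove $A^s$ from $U$.

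The resulting clusters are $s$-separated. The removed pieces partition the support, so the clusters have total mass at least $e^{-\Lambda}=\delta$.

Thus, against every distribution on $\mathcal N$, some family covers mass at least $\delta$. There are finitely many points and families, so von Neumann's minimax theorem gives the claim. ∎

### C.3 Proof of Lemma A.3

We may assume $S\ne S'$. Let $l=|S\setminus S'|=|S'\setminus S|\le k$. Separating the records in $S\cap S'$ from the others, we can write
$$W_S=B+\tfrac{\sqrt l}m\gamma+\zeta\bar v,\qquad W_{S'}=B+\tfrac{\sqrt l}m\gamma'+\zeta'\bar v.$$
Here $B,\gamma,\gamma'$ are independent, $\gamma$ and $\gamma'$ are standard Gaussian, and $\|\bar v\|\le1$. The scalars $\zeta,\zeta'$ are sub-Gaussian with parameter $a\sqrt l/m$.

Given $B$, the difference $f(B+\frac{\sqrt l}m\gamma)-f(B+\frac{\sqrt l}m\gamma')$ has mean zero and is $(4a\sqrt{2l}/m)$-Lipschitz in $(\gamma,\gamma')$. By Lemma 2.4(ii) and $m\ge n/2$, its absolute value reaches $s/8$ with probability at most $2\exp(-s^2n^2/(2^{14}a^2k))$.

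Each of $4a|\zeta|$ and $4a|\zeta'|$ reaches $s/16$ with probability at most $2\exp(-s^2n^2/(2^{15}a^4k))$. A union bound over the three events proves the lemma. ∎

### C.4 Proof of Lemma A.4

Suppose that $\mu$ is $(r,\rho_0,h)$-expanding. For $y>0$, let $A_{o,y}=\{\theta\in E_o:p_o(\theta)>y\}$. By (ii), $A_{o,y}^{\rho_0}\subseteq\{p_o>e^{-\kappa}y\}$, so
$$e^h\mu(A_{o,y})\le\mu\{p_o>e^{-\kappa}y\}.$$
Integrating over $y$ gives $e^h\int_{E_o}p_o\,d\mu\le e^\kappa\int p_o\,d\mu$. Summing over $o$ and using (i) gives $e^h/2\le e^\kappa$, a contradiction. ∎

### C.5 Proof of Lemma A.5

Fix $\theta$, and write $P=P_\theta$ and $p_o=p_o(\theta)$. All function norms below are taken with respect to $P$. For $p_o>0$, let $\nu_o$ be the law of the dataset given $\mathcal M=o$. Its $i$-th marginal has $P$-density
$$f_{o,i}(z)=\mathbb P(\mathcal M=o\mid Z_i=z)/p_o.$$
Let $\bar f_{o,i}$ be this function clipped to $[e^{-\epsilon},e^\epsilon]$.

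*Choice of $O_\theta$.* Average the two privacy inequalities over the other records and over an independent replacement of $Z_i$. For every $z$, this gives
$$\sum_op_o\big(f_{o,i}(z)-e^\epsilon\big)_+\le\delta,\qquad\sum_op_o\big(e^{-\epsilon}-f_{o,i}(z)\big)_+\le\delta.$$
Hence $\Gamma_o=\sum_i\|f_{o,i}-\bar f_{o,i}\|_1$ satisfies $\sum_op_o\Gamma_o\le2n\delta$. Set $O_\theta=\{o:p_o>0,\ \Gamma_o\le\epsilon^2/4\}$. By Markov's inequality, its complement has mass at most $8n\delta/\epsilon^2$.

*Conditioning.* Fix $o\in O_\theta$, and let $H$ be the event that $f_{o,i}(Z_i)\le2e^\epsilon$ for all $i$. Where $f_{o,i}>2e^\epsilon$, we have $f_{o,i}\le2(f_{o,i}-\bar f_{o,i})$. Therefore $\nu_o(H^c)\le2\Gamma_o\le\epsilon^2/2$.

Let $\tilde f_i$ be the $P$-density of the $i$-th marginal of $\nu_o(\cdot\mid H)$. Then $\tilde f_i\le4e<11$ and $\|\tilde f_i-f_{o,i}\|_1\le2\nu_o(H^c)\le\epsilon^2$. It follows that
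$$\|\tilde f_i-\bar f_{o,i}\|_2^2\le11\,\|\tilde f_i-\bar f_{o,i}\|_1\le11\cdot\tfrac54\epsilon^2.$$
Since $|\bar f_{o,i}-1|\le2\epsilon$, we obtain $\|\tilde f_i-1\|_2\le6\epsilon$.

*Change of measure.* Take any $\theta'\in K$, and let $\ell=\log(dP_\theta/dP_{\theta'})$. By Jensen's inequality,
$$
\frac{p_o(\theta')}{p_o}=\mathbb E_{\nu_o}e^{-\sum_i\ell(Z_i)}\ge\nu_o(H)\exp\Big(-\sum_i\mathbb E_P[\tilde f_i\,\ell]\Big).
$$
By the Cauchy–Schwarz inequality and Condition 4.2,
$$\mathbb E_P[\tilde f_i\,\ell]=\mathbb E_P\ell+\mathbb E_P\big[(\tilde f_i-1)(\ell-\mathbb E_P\ell)\big]\le a^2\|\theta-\theta'\|^2+6a\epsilon\|\theta-\theta'\|.$$
The lemma follows because $\nu_o(H)\ge1/2>e^{-1}$. ∎

## References

- Acharya, J., Sun, Z. and Zhang, H. (2021). Differentially private Assouad, Fano, and Le Cam. *ALT*.
- Birgé, L. (1983). Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete* 65.
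- Bun, M., Kamath, G., Steinke, T. and Wu, Z. S. (2019). Private hypothesis selection. *NeurIPS*.
- Cai, T. T., Wang, Y. and Zhang, L. (2021). The cost of privacy. *Ann. Statist.* 49.
- Cai, T. T., Wang, Y. and Zhang, L. (2023). Score attack: a lower bound technique for optimal differentially private learning. arXiv:2303.07152.
- Cohen, A., DeVore, R., Petrova, G. and Wojtaszczyk, P. (2022). Optimal stable nonlinear approximation. *Found. Comput. Math.* 22.
- Dharangutte, P. and Sanyal, A. (2027). The sample complexity of private PAC learning. arXiv:2612.50950.
- Donoho, D., Liu, R. and MacGibbon, B. (1990). Minimax risk over hyperrectangles, and implications. *Ann. Statist.* 18.
- Dwork, C. and Lei, J. (2009). Differential privacy and robust statistics. *STOC*.
- Dwork, C., McSherry, F., Nissim, K. and Smith, A. (2006). Calibrating noise to sensitivity in private data analysis. *TCC*.
- Dwork, C. and Roth, A. (2014). *The Algorithmic Foundations of Differential Privacy*. Now Publishers.
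- Ghazi, B., Kamath, P., Kumar, R., Manurangsi, P., Meka, R. and Zhang, C. (2023). User-level differential privacy with few examples per user. *NeurIPS*.
- Kamath, G., Li, J., Singhal, V. and Ullman, J. (2019). Privately learning high-dimensional distributions. *COLT*.
- Kirszbraun, M. (1934). Über die zusammenziehende und Lipschitzsche Transformationen. *Fund. Math.* 22.
- Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. *Ann. Statist.* 1.
- Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.
- Neykov, M. (2023). On the minimax rate of the Gaussian sequence model under bounded convex constraints. *IEEE Trans. Inform. Theory* 69.
- Thakurta, A. and Smith, A. (2013). Differentially private feature selection via stability arguments, and the robustness of the Lasso. *COLT*.
- Yu, H., Deng, B. and Liu, X. (2027). Neighborhood growth and the sample complexity of differentially private learning. arXiv:2612.50893.
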